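\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Null controllability of the CBF equations in measurable media]{Global null controllability of the convective Brinkman-Forchheimer equations in measurable media: exponents $2\le r<3$ and two cubic cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the convective Brinkman-Forchheimer (CBF) equations
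\[
\partial_tu-\nabla\cdot(\M(x)Du)+(u\cdot\nabla)u+\alpha(x)u+\beta(x)|u|^{r-1}u+\nabla p=\vartheta\one_\omega,\qquad\nabla\cdot u=0,
\]
with no-slip walls in a smooth bounded domain $\Omega\subset\R^d$ $(d=2,3)$. The coefficients are only bounded and measurable, with $\M,\beta$ uniformly positive and $\alpha\ge0$. For $2\le r<3$, we prove that every finite-energy velocity can be driven exactly to rest along a weak solution, in any time $T$ and from any non-empty open set $\omega$. The cost is polynomial in $1/T$ and uniform over all data and all media with the same bounds. For $r=3$ we obtain this controllability, with a larger cost, if $\Omega$ is planar and simply connected or if $\omega$ contains a collar of the wall. The controls belong to $L^q(0,T;L^2)$, with $q=\infty$ for $r=2$ and some $q>1$ otherwise. We also construct planar media in which the linearized system has an eigenfunction vanishing on $\omega$, so that it is neither null nor approximately controllable. The proof uses the drag of short potential flows in place of Carleman estimates.
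\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^d$ $(d=2,3)$ is a bounded connected open set with $C^\infty$ boundary, $\omega\subset\Omega$ is non-empty and open, and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. We write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $Du=\nabla u+(\nabla u)^\top$. For $2\le r\le3$, put $F(u)=|u|^{r-1}u$. The controlled CBF equations in a heterogeneous porous medium are
\begin{equation}\label{cbf}
\left\{\begin{aligned}
\partial_tu-\nabla\cdot(\M Du)+(u\cdot\nabla)u+\alpha u+\beta F(u)+\nabla p&=\vartheta\one_\omega&&\text{in }Q,\\
\nabla\cdot u&=0&&\text{in }Q,\\
u&=0&&\text{on }\Sigma,\\
u(0)&=u_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $u$ and the pressure $p$, and $\vartheta$ is the control. The medium is described by the Brinkman viscosity tensor $\M(x)$, the Darcy coefficient $\alpha(x)$ and the Forchheimer coefficient $\beta(x)$. The classical Forchheimer law is $r=2$. For $r=3$, $\M=\mu\,\mathrm{Id}$ and constant $\mu,\alpha,\beta$, Kumar and Mohan \cite{KM} proved local exact controllability to bounded trajectories.

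\subsection{Statement of the problem}
Let $\HH$ and $\V$ be the closures of the divergence-free fields of $C_c^\infty(\Omega)^d$ in $L^2$ and $H^1$, and let $\PP$ be the orthogonal projection onto $\HH$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm.

Fix $\Lambda\ge2$. A \emph{$\Lambda$-medium} is a measurable triple $(\M,\alpha,\beta)$, with $\M(x)$ a self-adjoint map on symmetric matrices, such that
\[
\Lambda^{-1}\mathrm{Id}\le\M\le\Lambda\,\mathrm{Id},\qquad0\le\alpha\le\Lambda,\qquad\Lambda^{-1}\le\beta\le\Lambda\qquad\text{a.e. in }\Omega.
\]
Unless stated otherwise, $C,c>0$ depend only on $\Omega,\omega,r,\Lambda$. Set
\[
a(u,v)=\tfrac12(\M Du,Dv)+(\alpha u,v),\qquad b(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w\dd x.
\]
A \emph{weak solution} is a field $u\in C_w([0,T];\HH)\cap L^2(0,T;\V)\cap L^{r+1}(Q)^d$ which satisfies \eqref{cbf} against test functions in $\V$ and obeys
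\begin{equation}\label{en}
\tfrac12\|u(t)\|^2+\int_s^t\big[a(u,u)+(\beta F(u),u)\big]\le\tfrac12\|u(s)\|^2+\int_s^t(\vartheta\one_\omega,u)
\end{equation}
for $s=0$ and almost every $s$, and all $t\ge s$.

The method of \cite{KM} controls the linearized system and treats the drag as a perturbation. It therefore needs unique continuation, which a rough medium need not have. We ask whether the fluid can nevertheless be brought exactly to rest, from every initial state and in every time.

\subsection{Main results and application}

\begin{theorem}\label{main}
Assume one of the following:
\begin{itemize}
\item[(i)] $2\le r<3$;
\item[(ii)] $r=3$, $d=2$ and $\Omega$ is simply connected;
\item[(iii)] $r=3$ and $\omega\supset\{x\in\Omega:\rho(x)<\rho_0\}$ for some $\rho_0>0$.
\end{itemize}
Let $q=\infty$ if $r=2$ and $q=64/63$ if $r>2$, and let $\gamma=1/320$. For every $\Lambda$-medium, every $T\in(0,1]$ and every $u_0\in\HH$, there are a control $\vartheta$ and a weak solution of \eqref{cbf} with $u(T)=0$ and
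\[
\|\vartheta\|_{L^q(0,T;L^2(\omega)^d)}\le C_T\min\{1,\|u_0\|\}^\gamma.
\]
Here $C_T=CT^{-C}$ in case {\rm(i)}, and $C_T=\exp(CT^{-4})$ in cases {\rm(ii)} and {\rm(iii)}.
\end{theorem}

Longer times are covered by extending $u$ and $\vartheta$ by zero. The next result shows that Theorem \ref{main} has no counterpart for the linearization at rest,
\begin{equation}\label{lin}
\partial_tv-\nabla\cdot(\M Dv)+\alpha v+\nabla p=\vartheta\one_\omega,\qquad\nabla\cdot v=0,\qquad v|_\Sigma=0.
\end{equation}

\begin{theorem}\label{neg}
Let $d=2$ and $\Omega\setminus\overline\omega\ne\emptyset$. There are a measurable tensor $\M$, arbitrarily close to $\mathrm{Id}$ in $L^\infty$, a bounded $\alpha\ge0$, a number $\lambda>0$ and a non-zero $\varphi\in\V\cap C_c^1(\Omega\setminus\overline\omega)^2$ such that
\[
a(\varphi,v)=\lambda(\varphi,v)\qquad\text{for all }v\in\V.
\]
For these coefficients, \eqref{lin} is neither null nor approximately controllable in any time. Moreover, for fixed $\beta,r,T$ as above and small $\delta>0$, a control steering a weak solution of \eqref{cbf} from $\delta\varphi$ to $0$ has norm at least $c\sqrt\delta$ in $L^1(0,T;L^2(\omega)^2)$, with $c>0$ independent of $\delta$.
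\end{theorem}

\begin{remark}
Thus $\gamma$ cannot exceed $1/2$ in general. The values of $q$ and $\gamma$ are not optimized. For $r>2$ we do not claim controls in $L^2(\omega\times(0,T))$, and the only target treated is the state of rest. The cubic case outside {\rm(ii)} and {\rm(iii)} is left open.
\end{remark}

\noindent\textbf{Stopping the flow in an unknown medium.}
In the cases of Theorem \ref{main}, the control is computed from the observed velocity by a rule involving only $\Omega,\omega,r,\Lambda,T$ and $\beta|_\omega$. The viscosity and the Darcy coefficient need not be known. In particular, the cost stays bounded as $\epsilon\to0$ for $\Lambda$-media with a microstructure of size $\epsilon$, periodic or not.

\subsection{Strategy and literature review}
The proof has three parts.
\begin{itemize}
\item Through the pressure, a short force in $\omega$ creates a potential flow $U$ in the rest of $\Omega$. The linear response stays close to $U$ in $L^4$, uniformly in the medium.
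\item This flow exerts the drag $-\beta F(U)$. Sums of fields $F(U)$ approximate any velocity of frequency $N$, at cost $N^C$ if $r<3$ and $\exp(CN^{4/3})$ in the two cubic cases.
\item We choose pulses whose linear effect almost cancels, while their drag removes a fixed fraction of the velocity. In time $\tau$, only frequencies $N\sim\tau^{-1/2}$ matter. Infinitely many such steps fit into $(0,T)$ with summable costs.
\end{itemize}

For constant viscosity, unique continuation for the Stokes system is due to Fabre and Lebeau \cite{FL}. Local exact controllability of the Navier-Stokes equations was proved by Imanuvilov \cite{Im} and by Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}. Chaves-Silva and Lebeau \cite{CSL} obtained the cost $e^{C/T}$ for the Stokes system. This order is sharp for the heat equation \cite{LMi}, in contrast with the polynomial cost in case (i).

Potential flows enter global controllability through Coron's return method \cite{Co}; see Coron, Marbach and Sueur \cite{CMS} for slip walls. The global no-slip problem for the Navier-Stokes equations was recently solved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. Both use oscillating potential flows, as we do. Both assume constant viscosity and conclude with a local theorem based on Carleman estimates. Theorem \ref{neg} shows that such estimates are false in our setting.

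Producing new directions by fast oscillations goes back, for fluids, to Agrachev and Sarychev \cite{AS}. Directions lost by linearization were recovered nonlinearly by Coron and Lissy \cite{CL}, by Beauchard and Marbach \cite{BM} for a specially designed one-dimensional parabolic equation, and by Bournissou \cite{Bo}, where a cubic term overcomes a quadratic drift. Our alternation of control and dissipation follows Lebeau and Robbiano \cite{LR}. The example in Theorem \ref{neg} adapts the frequency cascades of Pli\'s \cite{Pl}, K. Miller \cite{KMi} and Filonov \cite{Fi} for scalar equations. We know of no earlier null controllability result for an incompressible fluid with merely measurable viscosity.

\subsection{Organization of the article}
Section \ref{s2} contains the linear estimates, and Section \ref{s3} the approximation by drag forces. Theorem \ref{neg} is proved in Section \ref{s4} and Theorem \ref{main} in Section \ref{s5}.

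\section{Weak Solutions and the Linearized CBF Equations}\label{s2}

\subsection{Weak solutions}
On $\V$ we have $\Lambda^{-1}\|\nabla v\|^2\le a(v,v)\le C\|\nabla v\|^2$. Hence $a$ defines a positive self-adjoint operator $\A$ on $\HH$, with compact resolvent and $\mathrm D(\A^{1/2})=\V$.

The usual Galerkin construction \cite[Chapter III]{Te} uses no regularity of the coefficients. It gives a weak solution for all $u_0\in\HH$ and $\vartheta\in L^1(0,T;L^2)$. If $\vartheta=0$, the approximations satisfy $\frac{\mathrm d}{\mathrm dt}\|u\|^2+c\|u\|^{r+1}\le0$, so their limit obeys
\begin{equation}\label{down}
\|u(t)\|\le\min\{\|u_0\|,C/t\},\qquad0<t\le1.
\end{equation}
Stopping a weak solution and restarting from the state reached gives a weak solution.

\subsection{The layer at the wall}
Potential flows slip along $\partial\Omega$, and for rough $\M$ the resulting layer has no explicit profile. We estimate it by a uniformly local energy argument. For related non-local estimates in $\R^d$, see \cite{To}.

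\begin{lemma}\label{res}
If $U\in\HH\cap C^1(\overline\Omega)^d$, $\zeta\ne0$ and $|\arg\zeta|\le3\pi/4$, then
\[
\|\zeta(\zeta+\A)^{-1}U-U\|_4\le C|\zeta|^{-1/8}\|U\|_{C^1}.
\]
\end{lemma}

\begin{proof}
Assume $\|U\|_{C^1}=1$. Put $\ell=|\zeta|^{-1/2}$, $S=\{x\in\Omega:\rho<\ell\}$ and
\[
\|v\|_{\ell,B}^2=\int_{B\cap\Omega}\big(|\nabla v|^2+\ell^{-2}|v|^2\big),\qquad[v]_B=\|v\|_{H^1(B\cap\Omega)}+\ell^{-1}\|v\|_{L^2(B\cap S)}.
\]
By Korn's inequality, the sesquilinear form $a_\zeta=\zeta(\cdot,\cdot)+a$ satisfies $|a_\zeta(v,v)|\ge c\|v\|_{\ell,\Omega}^2$ on $H_0^1$. This proves the lemma when $\ell$ is bounded below, so let $\ell$ be small.

\smallskip\noindent\textbf{Step 1.} \emph{A wall corrector.}
Use normal coordinates $(x',s)$, where $s=\rho$, with volume element $j\dd x'\dd s$. Write $z=z'+z^s\partial_s$, so that $j\nabla\cdot z=\operatorname{div}'(jz')+\partial_s(jz^s)$. Let $\kappa(s)=\ell\kappa_0(s/\ell)$, where $\kappa_0$ is a diffeomorphism of $[0,\infty)$ with $\kappa_0'(0)=2$ and $\kappa_0(s)=s$ for $s\ge1$. For $z$ tangent to $\partial\Omega$, define
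\begin{align*}
j(\B z)'&=\kappa'(s)(jz')(\kappa(s))-(jz')(s),\\
j(\B z)^s&=(jz^s)(\kappa(s))-(jz^s)(s)-\int_s^{\kappa(s)}j\,\nabla\cdot z.
\end{align*}
Then $\B z$ is divergence-free, vanishes outside $\overline S$ and equals $z$ on $\partial\Omega$. For balls $B$ of radius at least $\ell$,
\begin{equation}\label{cor}
[\B z]_B\le C[z]_{2B}+C\ell\|\nabla(\nabla\cdot z)\|_{L^2(2B\cap S)}.
\end{equation}
Also $|\B U|+\ell|\nabla\B U|\le C\one_S$.

The field $W=\zeta(\zeta+\A)^{-1}U-U+\B U$ belongs to $\V$ and satisfies
\begin{equation}\label{W}
a_\zeta(W,\varphi)=\mathcal L(\varphi):=\zeta(\B U,\varphi)-a(U-\B U,\varphi),\qquad\varphi\in\V.
\end{equation}
Taking $\varphi=W$ gives $\|W\|_{\ell,\Omega}^2\le C/\ell$.

\smallskip\noindent\textbf{Step 2.} \emph{A uniformly local bound.}
Let $R=M\ell\le1$, with $M\ge1$ to be fixed, and put $E=\sup_x\|W\|_{\ell,B(x,R)}$. Sums over $B$ refer to a cover of $\Omega$ by balls of radius $R$ with bounded overlap. The bounds on $\B U$ give
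\[
|\mathcal L(\varphi)|\le C_M\ell^{d/2-1}\sum_B[\varphi]_B.
\]
Let $\chi$ equal $1$ on $B(x_0,R)$ and vanish outside $B(x_0,2R)$, with $|\nabla^k\chi|\le CR^{-k}$ for $k\le2$. Put $z=(I-\PP)(\chi^2W)$. This is a gradient, tangent to the wall, with $\nabla\cdot z=\nabla\chi^2\cdot W$. Regularity for the Neumann problem and the trace inequality give
\begin{gather*}
\|z\|\le C\ell E,\qquad\|z\|_{H^1}+\ell\|\nabla(\nabla\cdot z)\|\le CE/M,\\
\|z\|_{L^2(S)}^2\le C\ell\|z\|\|z\|_{H^1}\le C\ell^2E^2/M.
\end{gather*}
These bounds handle the boundedly many balls within distance $8R$ of $x_0$.

For the other balls, recall the classical bounds $|\nabla_x^k\nabla_yG(x,y)|\le C|x-y|^{1-d-k}$, $k=1,2$, for the Neumann function of $\Omega$. They imply
\[
|z(x)|+|x-x_0||\nabla z(x)|\le C|x-x_0|^{-d}R^{d/2}\ell E\qquad\text{if }|x-x_0|\ge4R.
\]
Thus a ball at distance $kR$ from $x_0$, $k\ge8$, satisfies
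\[
\|z\|_{H^1(2B\cap\Omega)}\le Ck^{-d-1}E/M,\qquad\ell^{-1}\|z\|_{L^2(2B\cap S)}\le Ck^{-d}M^{-1/2}E.
\]
Within distance $kR$ there are $O(k^d)$ balls, and $2B$ meets $S$ for only $O(k^{d-1})$ of them. Summing dyadically and using \eqref{cor}, we find
\[
\sum_B\big([z]_B+[\B z]_B\big)\le CM^{-1/2}E.
\]
Since $(W,z)=0$, it follows that $|a_\zeta(W,z-\B z)|\le CM^{-1/2}E^2$. We also have $a_\zeta(W,\chi^2W)=a_\zeta(\chi W,\chi W)+O(E^2/M)$. Testing \eqref{W} with $\chi^2W-z+\B z\in\V$ therefore gives
\[
\|W\|_{\ell,B(x_0,R)}^2\le CM^{-1/2}E^2+C_M\ell^{d/2-1}E.
\]
Take the supremum over $x_0$ and fix $M$ large. Then $E\le C\ell^{d/2-1}$.

\smallskip\noindent\textbf{Step 3.} \emph{Conclusion.}
Extend $W$ by zero. Sobolev's inequality on each ball gives
\[
\|W\|_4^4\le C\ell^{4-d}\sum_B\|W\|_{\ell,B}^4\le C\ell^{4-d}E^2\|W\|_{\ell,\Omega}^2\le C\ell.
\]
As $\|\B U\|_4^4\le C\ell$, the lemma follows.
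\end{proof}

\subsection{Response to a pulse}
Fix $\phi\in C_c^\infty(0,1)$ with
\begin{equation}\label{phi}
\int_0^1t^k\phi\dd t=0\quad(k=0,1,2),\qquad\int_0^1|\phi|^{r-1}\phi\dd t=1.
\end{equation}
To obtain it, take a positive bump of unit mass and correct its moments by three fixed functions. The coefficients of the correction stay bounded as the bump concentrates, so the last integral tends to $+\infty$. Then normalize.

\begin{lemma}\label{pulse}
Let $U\in\HH$ with $\|U\|_{C^1}\le1$, and let $\sigma>0$. Let $y'+\A y=\partial_t(\phi(t/\sigma)U)$ with $y(0)=0$, and put $w=y-\phi(t/\sigma)U$. If $\Pi_\lambda$ is the spectral projection of $\A$ for $[0,\lambda]$, then
\[
\|w(t)\|_4\le C\sigma^{1/8}(1+t/\sigma)^{-3}\quad(t\ge0),\qquad\|\Pi_\lambda w(t)\|\le C(\lambda\sigma)^4\quad(t\ge\sigma).
\]
\end{lemma}

\begin{proof}
For $k\ge1$, integration along $|\arg\zeta|=3\pi/4$ gives
\[
(-\A)^ke^{-t\A}U=\frac1{2\pi i}\int\zeta^{k-1}e^{\zeta t}\big(\zeta(\zeta+\A)^{-1}U-U\big)\dd\zeta.
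\]
By Lemma \ref{res}, $\|\A^ke^{-t\A}U\|_4\le C_kt^{1/8-k}$. The formula
\[
w(t)=-\int_0^t\A e^{-(t-s)\A}U\,\phi(s/\sigma)\dd s
\]
now proves the first bound for $t\le2\sigma$. By \eqref{phi}, $\phi=\Phi'''$ with $\Phi\in C_c^\infty(0,1)$. For $t\ge\sigma$, three integrations by parts give
\[
w(t)=\sigma^3\int_0^\sigma\A^4e^{-(t-s)\A}U\,\Phi(s/\sigma)\dd s,
\]
which proves the remaining assertions.
\end{proof}

\section{Approximation by Drag Forces}\label{s3}

Let $\mathcal G$ consist of the fields $g\in C^\infty(\overline\Omega)^d$ vanishing on $\Omega\setminus\omega$. Recall that $\|\PP g\|_{C^1}\le C\|g\|_{C^2}$. The following result takes the place of an observability inequality. It does not involve the medium.

\begin{theorem}\label{app}
Assume {\rm(i)}, {\rm(ii)} or {\rm(iii)}, and let $\e\in(0,1)$. Let $N\ge2$ and $v\in\V$, with $\|v\|\le1$ and $\|\nabla v\|\le N$. There are $g_1,\dots,g_J\in\mathcal G$ such that
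\[
1\le J\le K(N),\qquad\|g_j\|_{C^2}\le K(N),\qquad\Big\|\sum_{j=1}^JF(\PP g_j)-v\Big\|_{L^2(\Omega\setminus\omega)}\le\e.
\]
Here $K(N)=N^C$ if $r<3$ and $K(N)=\exp(CN^{4/3})$ if $r=3$.
\end{theorem}

In this section constants may also depend on $\e$. Cut $v$ off at distance $c/N$ from the wall and mollify at that scale. By Hardy's inequality, we obtain $v_1$ with
\begin{equation}\label{v1}
\|v-v_1\|\le\e/2,\qquad\operatorname{supp}v_1\subset\{\rho\ge c/N\},\qquad\|v_1\|_{C^k}\le C_kN^{k+d/2}.
\end{equation}
It suffices to approximate $v_1$ uniformly on $\Omega\setminus\omega$. Since $F$ is odd and homogeneous, real coefficients can be absorbed into the $g_j$.

\subsection{Interpolation by potential flows}
Choose concentric balls $B\Subset B'\Subset\omega$ and put $\K=\overline\Omega\setminus B'$. Let $\mathcal H$ consist of the $h\in C^\infty(\overline\Omega)$ with $\partial_nh=0$ and $\Delta h=-\nabla\cdot g$ for some $g\in C_c^\infty(B)^d$. For such a pair, $\PP g=\nabla h$ on $\K$.

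\begin{lemma}\label{int}
There are a finite-dimensional space $\mathcal H_0\subset\mathcal H$, with a Euclidean norm $|\cdot|$, and an integer $m\ge1$ with the following property. For $x\in\K\cap\Omega$, $y\in\K\setminus\{x\}$ and $e\in\R^d$, some $h\in\mathcal H_0$ satisfies
\[
\nabla h(x)=e,\qquad\nabla h(y)=0,\qquad|h|\le C\rho(x)^{-1}|x-y|^{-m}|e|.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{Prescribed jets.}
Fix finitely many points of $\K$. We claim that $h\in\mathcal H$ can be given any gradient and any trace-free Hessian at the interior points, together with any tangential derivatives of orders $1,\dots,k$ at the boundary points. This is a Runge-type duality argument; compare \cite[Lemma 2.2]{LLWZ}.

A linear relation among these data has the form $\langle\mu_1,h\rangle+\langle\mu_2,h|_{\partial\Omega}\rangle=0$. The distributions $\mu_1$ and $\mu_2$ annihilate constants and are supported at the interior and boundary points, respectively. Solve $-\Delta G=\mu_1$, $\partial_nG=\mu_2$ in the sense of distributions \cite[Chapter 2]{LM}. Green's formula gives $\int\nabla G\cdot g=0$ for all $g\in C_c^\infty(B)^d$. Thus $G$ is constant on $B$, and by analyticity on $\Omega$ minus the given points. Consequently $\mu_2=0$, and $\mu_1$ annihilates every function harmonic near those points. The relation is trivial, which proves the claim.

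By compactness, it suffices to prove the lemma for $(x,y)$ near a given $(p,p')\in\K^2$.

\smallskip\noindent\textbf{Step 2.} \emph{Distinct points, or one interior point.}
Near an interior point put $\mathcal Eh=\nabla h$. Near a boundary point use normal coordinates and put $\mathcal Eh=(\nabla_{x'}h,s^{-1}\partial_sh)$. This extends continuously to the wall, where it equals $(\nabla_{x'}h,-\Delta_{\partial\Omega}h)$.

If $p\ne p'$, Step 1 shows that $h\mapsto(\mathcal Eh(p),\mathcal Eh(p'))$ is onto. Hence $h\mapsto(\mathcal Eh(x),\mathcal Eh(y))$ has a uniformly bounded right inverse with values in a fixed finite-dimensional space.

If $p=p'\in\Omega$, the same holds for
\[
h\mapsto\Big(\nabla h(x),\frac{\nabla h(y)-\nabla h(x)}{|y-x|}\Big).
\]
Indeed, this map is close to $(\nabla h(p),\nabla^2h(p)\nu)$ for a unit vector $\nu$, and trace-free symmetric matrices send $\nu$ to arbitrary vectors. Both cases give the asserted bound.

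\smallskip\noindent\textbf{Step 3.} \emph{One boundary point.}
Let $p=p'\in\partial\Omega$. Take geodesic coordinates $x'$ centred at the projection of $x$ on the wall, and divide $(x',s)$ by $\varrho=\rho(x)+|x-y|$. The rescaled pair $(\hat x,\hat y)$ stays in a compact set of pairs in the closed half-space. This set contains no pair of equal boundary points.

In the half-space, Step 1 holds with $k=2$ for harmonic polynomials even in $s$. To see this, apply Runge's theorem on small balls around the points and their mirror images, and symmetrize. By Step 2 and compactness, there are finitely many homogeneous even harmonic polynomials $P_i$, of degrees $1\le m_i\le m_0$, in whose span the problem
\[
\mathcal Eh(\hat x)=\hat e,\qquad\mathcal Eh(\hat y)=0
\]
has a solution with coefficients at most $C|\hat e|/|\hat x-\hat y|$. This persists when the $P_i$ are replaced by $C^2$-close functions with zero normal derivative.

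By Step 1 and continuity, there are $h_i$, bounded in a fixed finite-dimensional subspace of $\mathcal H$, with trace $P_i(x',0)+O(|x'|^{m_0+1})$. The lowest-order term in the Taylor series of $h_i$ is a harmonic polynomial with zero normal derivative. Such a polynomial is determined by its trace, so it is $P_i$. Therefore $\varrho^{-m_i}h_i(\varrho\,\cdot)=P_i+O(\varrho)$ in $C^2$ on bounded sets. Solving the rescaled problem with these functions and scaling back proves the lemma with $m=m_0+1$.
\end{proof}

\subsection{Exponents below three}

\begin{proof}[Proof of Theorem \ref{app} in case {\rm(i)}]
For $1<r<3$ there is $c_r>0$ such that
\begin{equation}\label{rep}
F(e)=c_r\int_{\R^d}\big(e\cdot\eta-\sin(e\cdot\eta)\big)\frac{\eta\dd\eta}{|\eta|^{d+r+1}},\qquad e\in\R^d.
\end{equation}
Indeed, the integral converges absolutely, is $O(d)$-equivariant and $r$-homogeneous in $e$, and has positive scalar product with $e\ne0$.

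Define $\Xi(y,\eta)\in\mathcal H_0$ by $\Xi(y,\eta)\cdot h=\eta\cdot\nabla h(y)$. Any odd $\Theta\in C_c^\infty(\mathcal H_0\setminus\{0\})$ can be written as $\Theta(\xi)=\int\theta(h)\sin(h\cdot\xi)\dd h$ with $\theta$ in the Schwartz class. Since $\int\theta(h)h\dd h=\nabla\Theta(0)=0$, formula \eqref{rep} gives
\begin{equation}\label{syn}
\int_{\mathcal H_0}\theta(h)F(\nabla h(y))\dd h=-c_r\int_{\R^d}\Theta(\Xi(y,\eta))\frac{\eta\dd\eta}{|\eta|^{d+r+1}}.
\end{equation}
For a suitably normalized $\chi\in C_c^\infty(1,2)$, the right-hand side equals $v_1(y)$ if $\Theta$ is replaced by
\[
\Theta_0(\Xi(y,\eta)):=\chi(|\eta|)\,v_1(y)\cdot\eta,\qquad y\in\K,\ \eta\in\R^d.
\]

We check that this defines a H\"older function on the range of $\Xi$. Let $\rho(x)\ge c/N$ and $1\le|\eta|\le2$, and put $\Delta=|\Xi(x,\eta)-\Xi(y,\eta')|$. Lemma \ref{int} with $e=\eta$ gives $|x-y|^m\le CN\Delta$. The same lemma, with a distant second point, gives $|\Xi(y,e)|\ge c\rho(y)|e|$ for all $e$. If $\Delta\le N^{-C}$ with $C$ large, then $\rho(y)\ge\rho(x)/2$, and hence
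\[
|\eta-\eta'|\le CN|\Xi(y,\eta-\eta')|\le CN(\Delta+|x-y|).
\]
By \eqref{v1}, $\Theta_0$ is therefore well defined and has $C^{0,1/m}$ norm at most $N^C$. It is odd and vanishes unless $c/N\le|\xi|\le C$.

Extend $\Theta_0$ to $\mathcal H_0$ by McShane's formula, multiply by a radial cut-off, take the odd part and mollify. For any $\epsilon_1\in(0,1)$, this gives a smooth odd $\Theta$ supported in $\{c'/N\le|\xi|\le C'\}$, with $|\Theta-\Theta_0|\le\epsilon_1$ on the range of $\Xi$ and $\|\Theta\|_{C^k}\le(N/\epsilon_1)^{C_k}$. Then \eqref{syn} differs from $v_1$ on $\K$ by at most
\[
C\epsilon_1\int_{|\eta|\ge c/N}|\eta|^{-d-r}\dd\eta\le C\epsilon_1N^r.
\]
Take $\epsilon_1=cN^{-r}$ with $c$ small. Now $|\theta(h)|+|\nabla\theta(h)|\le N^{C_k}(1+|h|)^{-k}$ for every $k$. The left-hand side of \eqref{syn} can thus be replaced, with the required uniform accuracy, by a Riemann sum with at most $N^C$ terms whose nodes and weights are bounded by $N^C$.
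\end{proof}

\subsection{The cubic exponent}
For $r=3$, consider the symmetric complex trilinear form
\[
\mathcal T(u,v,w)=(u\cdot v)w+(v\cdot w)u+(w\cdot u)v.
\]
For real $u$ we have $\mathcal T(u,u,u)=3F(u)$. By polarization, it suffices to approximate $v_1$ by combinations of fields $\mathcal T(\PP g,\PP g',\PP g'')$, with $g,g',g''$ in the complexification of $\mathcal G$.

\begin{proof}[Proof of Theorem \ref{app} in case {\rm(ii)}]
Map $\Omega$ conformally onto the unit disc, sending a point of $\omega$ to $0$. This map is a smooth diffeomorphism of the closures. Write it as $e^{i(X+iY)}$, with $X\in\R/2\pi\mathbb Z$, and choose $Y_0>0$ such that $Y\le Y_0$ on $\Omega\setminus\omega$. For integers $n\ne0$, put
\[
h_n=\frac{e^{inX}\cosh nY}{in},\qquad\psi_n=-\frac{e^{inX}\sinh nY}{n},\qquad E_\pm=\tfrac12(\nabla X\mp i\nabla Y).
\]
Then $V_n:=\nabla h_n=\nabla^\perp\psi_n=e^{inX}(e^{nY}E_++e^{-nY}E_-)$. Let $\chi(Y)$ equal $1$ for $Y\le Y_0$ and vanish for large $Y$. The field $g_n=\nabla^\perp(\chi\psi_n)-\nabla(\chi h_n)$ vanishes outside $\omega$, and $\|g_n\|_{C^2}\le e^{C|n|}$. Since $\psi_n=0$ on the wall, $\PP g_n=V_n$ on $\Omega\setminus\omega$.

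Using $E_\pm\cdot E_\pm=0$ and $E_+\cdot E_-=|\nabla X|^2/2$, we find, for $n=n_1+n_2+n_3$,
\[
\mathcal T(V_{n_1},V_{n_2},V_{n_3})=|\nabla X|^2e^{inX}\sum_{l=1}^3\big(e^{(n-2n_l)Y}E_++e^{-(n-2n_l)Y}E_-\big).
\]
Consequently, if $n=m+2j$,
\begin{equation}\label{second}
\begin{split}
&\mathcal T(V_{j+1},V_{j-1},V_m)-\mathcal T(V_j,V_j,V_m)\\
&\qquad=4|\nabla X|^2\sinh^2Y\,e^{inX}\big(e^{mY}E_++e^{-mY}E_-\big).
\end{split}
\end{equation}
All indices on the left are non-zero when $m\ge|n|+4$.

Define $G$ for $|Y|\le Y_0$ by
\[
v_1=|\nabla X|^2\sinh^2Y\,\big(G(X,Y)E_++G(X,-Y)E_-\big).
\]
By \eqref{v1}, $G$ vanishes near $Y=0$ and $\|G\|_{C^k}\le C_kN^{k+3}$. Write $G=G_0+e^YG_1$, where $G_0$ has only even frequencies in $X$ and $G_1$ only odd ones. By Jackson's theorem, each is approximated to the required accuracy by a polynomial in $e^{\pm iX}$ and $t=e^{2Y}$, with the same parity, of degree $n_0=\lceil CN^{5/4}\rceil$ in each variable. The coefficients are at most $e^{Cn_0}$. Multiply the approximants by
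\[
\big(1-(1-e^{-2Y_0}t)^{\lceil C\log n_0\rceil}\big)^{n_0+2}.
\]
This factor is divisible by $t^{n_0+2}$. For large $C$ it is within $cN^{-3}$ of $1$, with $c$ as small as we wish.

We have approximated $G$ by a combination of the functions $e^{inX+mY}$ with $m\equiv n\pmod2$ and $|n|+4\le m\le Cn_0\log n_0$. Its coefficients are at most $e^{Cn_0\log n_0}$. Since $n_0\log n_0\le CN^{4/3}$, identity \eqref{second} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{app} in case {\rm(iii)}]
Let $h$ be harmonic on $\R^d$. Poincar\'e's formula gives a skew-symmetric $\Psi$ with $\nabla h=\nabla\cdot\Psi$. If $\chi\in C_c^\infty(\Omega)$ equals $1$ near $\Omega\setminus\omega$, then $g=\nabla\cdot(\chi\Psi)-\nabla h$ belongs to $\mathcal G$, and $\PP g=\nabla h$ outside $\omega$.

We use Calder\'on's exponentials \cite{Ca}; see \cite{CF} for products of several harmonic gradients. For $\xi\ne0$, choose $\xi'\perp\xi$ with $|\xi'|=|\xi|$, and put $\zeta_\pm=(i\xi\pm\xi')/2$. The functions $e^{\zeta_\pm\cdot x}$ are harmonic. For a constant vector $v_0$,
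\[
\mathcal T(\nabla e^{\zeta_+\cdot x},\nabla e^{\zeta_-\cdot x},v_0)=-\tfrac12e^{i\xi\cdot x}\big(|\xi|^2I+\xi\otimes\xi+\xi'\otimes\xi'\big)v_0.
\]
The matrix is invertible, so every non-constant Fourier mode is obtained. Constant fields are values of $F$ at constant gradients. Truncating the Fourier series of $v_1$ on a cube containing $\Omega$ at $|\xi|\le CN^{5/4}$ gives the result.
\end{proof}

\section{Lack of Controllability of the Linear System}\label{s4}

\begin{proof}[Proof of Theorem \ref{neg}]
\textbf{Step 1.} \emph{A differential inequality.}
Identify $\R^2$ with $\mathbb C$, and a trace-free symmetric matrix with first row $(m_1,m_2)$ with $m_1+im_2$. For $f=\psi+i\chi$, put $\varphi=\nabla^\perp\psi$, and let $S$ be the trace-free part of $-2\operatorname{cof}\nabla^2\chi$. Then
\[
\nabla\cdot S=\nabla\Delta\chi,\qquad D\varphi-S=4if_{\bar z\bar z},\qquad D\varphi+S=4i\,\overline{f_{zz}}.
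\]
Suppose that, for a small $\epsilon>0$,
\begin{equation}\label{bel}
|f_{\bar z\bar z}|\le\epsilon|f_{zz}|.
\end{equation}
Then $D\varphi-S=\mathbb B(D\varphi+S)$, where $\mathbb Bw=\kappa\bar w$ with $\kappa$ measurable and $|\kappa|\le\epsilon$. The map $\mathbb B$ is self-adjoint; extend it by zero on multiples of the identity matrix. The tensor $\M=(\mathrm{Id}+\mathbb B)^{-1}(\mathrm{Id}-\mathbb B)=\mathrm{Id}+O(\epsilon)$ satisfies $\M D\varphi=S$. Hence
\begin{equation}\label{ext}
-\nabla\cdot(\M D\varphi)+\nabla\Delta\chi=0.
\end{equation}
For $f=H(s)z^{-k}$ with $s=|z|^2$, we record
\begin{equation}\label{der}
z^{k+2}f_{zz}=k(k+1)H-2ksH'+s^2H'',\qquad|z^{k+2}f_{\bar z\bar z}|=s^2|H''|.
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{The core.}
Let $k=j_0^3$ with $j_0$ large. The Bessel function $J_{k-1}$ has opposite signs at consecutive positive zeros of $J_k$. Strictly between two such zeros, choose $\mu$ with
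\[
\mu J_{k-1}(\mu)=(2b_0-2k)J_k(\mu),\qquad b_0=\frac{\mu^2}{4k-4}.
\]
In polar coordinates $(R,\theta)$, set
\[
\psi=\cos k\theta\begin{cases}J_k(\mu R)/J_k(\mu)+R^k,&R\le1,\\(2+b_0(R^2-1))R^{-k},&R\ge1,\end{cases}
\qquad\pi=\mu^2\min\{R^k,R^{-k}\}\sin k\theta.
\]
The functions $\psi$, $\partial_R\psi$, $\Delta\psi$ and $\pi$ are continuous at $R=1$. Thus $\varphi=\nabla^\perp\psi$ is $C^1$, and direct differentiation gives
\[
-\Delta\varphi+\nabla\pi=\mu^2\one_{\{R<1\}}\varphi.
\]
For $R>1$ this is \eqref{ext}, with $f=H(s)z^{-k}$, $H=2+b_0(s-1)$ and $\pi=\Delta\chi$.

Multiply $H'$ by a fixed cut-off, so that $H$ is unchanged for $s\le2$ and constant for $s\ge3$. On $[2,3]$ we have $|H'|+|H''|\le CH$, with $C$ absolute. By \eqref{der}, inequality \eqref{bel} holds for $s>1$ if $k$ is large.

\smallskip\noindent\textbf{Step 3.} \emph{The cascade.}
For $j\ge j_0$, put $k_j=j^3$ and $m_j=k_{j+1}-k_j$. Let $s_{j_0}=4$ and $s_{j+1}=s_j(1+1/m_j)$. Then $s_j\uparrow s_\infty<\infty$. Fix a smooth non-increasing $H_0$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$, and affine where $1/4\le H_0\le3/4$.

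Suppose $f=c_jz^{-k_j}$ near $s=s_j$, and rescale so that $s_j=c_j=1$. With $k=k_j$ and $m=m_j$, continue $f$ to $1\le s\le1+1/m$ by
\[
f=Hz^{-k}+(1-H)z^{-k-m},\qquad H=H_0(m(s-1)).
\]
Where $H''=0$, we have $f_{\bar z\bar z}=0$. Elsewhere $H\le1/4$ or $H\ge3/4$. Since $e^{-1/2}\le|z|^{-m}\le1$, this gives $|H+(1-H)z^{-m}|\ge1/5$. At these points \eqref{der} yields
\[
|z^{k+2}f_{zz}|\ge k^2/5-Ckm,\qquad|z^{k+2}f_{\bar z\bar z}|\le Cm^2.
\]
As $m_j/k_j\le C/j$, inequality \eqref{bel} holds for large $j_0$. From $s_j$ to $s_{j+1}$, the modulus of $f$ is multiplied by $(1+1/m_j)^{-k_{j+1}/2}\le e^{-cj}$. Hence $f$ extends smoothly by zero to $s\ge s_\infty$.

Take $\M=\mathrm{Id}$ in the core, $\lambda=\mu^2$ and $\alpha=\lambda\one_{\{R>1\}}$. Then $\varphi\in C_c^1(\R^2)^2$ and
\[
-\nabla\cdot(\M D\varphi)+\alpha\varphi+\nabla\pi=\lambda\varphi,
\]
where $\pi=\Delta\chi$ outside the core. A dilation and a translation put the support in $\Omega\setminus\overline\omega$.

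\smallskip\noindent\textbf{Step 4.} \emph{Consequences.}
Every solution of \eqref{lin} satisfies $(v(T),\varphi)=e^{-\lambda T}(v(0),\varphi)$, whatever the control. This excludes null and approximate controllability. If $u$ goes from $\delta\varphi$ to $0$, test \eqref{cbf} with $e^{\lambda t}\varphi$. Since $|u|^r\le|u|^2+|u|^{r+1}$, inequality \eqref{en} gives
\[
\delta\le C\int_Q\big(|u|^2+|u|^{r+1}\big)\le C\big(\delta+\|\vartheta\|_{L^1(0,T;L^2)}\big)^2,
\]
with $C$ independent of $\delta$. This proves the last assertion.
\end{proof}

\section{The Nonlinear Problem}\label{s5}

Assume the hypotheses of Theorem \ref{main}, and fix $\e=1/(4\Lambda^2)$ in Theorem \ref{app}. The following contraction is the step to be iterated.

\begin{theorem}\label{step}
Let $\tau\in(0,1]$, $\delta>0$, $N\ge2$ and $K\ge\max\{K(N),N,1/\tau,\delta\}$. Let $u_0\in\V$ satisfy $\|u_0\|\le\delta$ and $\|\nabla u_0\|\le N\delta$. There are $t_1\in(0,\tau]$ and a control $\vartheta$, depending on the medium only through $\Lambda$ and $\beta|_\omega$, such that every corresponding weak solution satisfies
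\[
\|u(t_1)\|\le(1-2\e)\delta,\qquad\|\vartheta\|_{L^q(0,t_1;L^2)}\le K^C\delta^\gamma.
\]
\end{theorem}

We write $X\lesssim Y$ for $X\le K^CY$. The implicit $C$ is independent of the large exponents $p_1,p_2$ chosen below.

\subsection{Choice of the control}
Let $g_1,\dots,g_J$ be given by Theorem \ref{app} for $v=u_0/\delta$, and extend the index periodically. Consider an amplitude $A$, a pulse length $\sigma$ and a number of repetitions $n\in\mathbb N$ with
\begin{equation}\label{par}
nA^r\sigma=\delta/\Lambda,\qquad L:=nJ\sigma.
\end{equation}
Set
\begin{gather*}
g(t)=A\sum_{i=1}^{nJ}\phi(t/\sigma-i+1)g_i,\qquad U=\PP g,\\
f=\beta F(U)\one_{\Omega\setminus\omega}+\frac{\beta u_0}{\Lambda L}\one_{\omega\times(0,L)},\qquad
\vartheta=\partial_tg+(\operatorname{curl}g)\times U+\beta F(U)-f.
\end{gather*}
The control vanishes almost everywhere outside $\omega\times(0,L)$, and
\begin{equation}\label{size}
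\|U(t)\|_{C^1}\lesssim A,\qquad\|f(t)\|\lesssim A^r,\qquad\|\vartheta(t)\|\lesssim A/\sigma+A^2+A^r.
\end{equation}
On $(0,L)$, $f$ has period $J\sigma$; let $\bar f$ be its mean. By \eqref{phi} and \eqref{par}, $L\bar f$ equals $(\beta\delta/\Lambda)\sum_jF(\PP g_j)$ outside $\omega$ and $(\beta/\Lambda)u_0$ in $\omega$. As $\Lambda^{-2}\le\beta/\Lambda\le1$,
\begin{equation}\label{kick}
\|u_0-L\bar f\|\le(1-\Lambda^{-2})\delta+\e\delta=(1-3\e)\delta.
\end{equation}

Since $\operatorname{curl}g=\operatorname{curl}U$, the field $(\operatorname{curl}g)\times U$ differs from $(U\cdot\nabla)U$ by a gradient. In $\V'$, the equation therefore reads
\begin{equation}\label{eq}
\partial_t(u-U)+\A u=-\PP f+\mathcal N,
\end{equation}
where
\[
\langle\mathcal N,\varphi\rangle=(u\otimes u-U\otimes U,\nabla\varphi)-\big(\beta(F(u)-F(U)),\varphi\big).
\]
Let $y_1'+\A y_1=U'$ with $y_1(0)=0$, and put $w=y_1-U$. Summing Lemma \ref{pulse} over the pulses gives, for every $n$,
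\begin{equation}\label{w1}
\sup_t\|w(t)\|_4\lesssim A\sigma^{1/8}.
\end{equation}
If $n=1$, it also gives
\begin{equation}\label{w2}
\int_0^\infty\|w\|_4\dd t\lesssim A\sigma^{9/8},\qquad\|\Pi_\lambda w(t)\|\lesssim A(\lambda\sigma)^4\quad(t\ge L).
\end{equation}

\subsection{A relative energy estimate}

\begin{lemma}\label{rel}
Let $\bar u=U+w_1+w_2\in H^1(0,t_1;\HH)\cap C([0,t_1];\V)$, with $w_2\in C([0,t_1];\V)$. Put
\begin{gather*}
z=u-\bar u,\qquad h=U'-\bar u'-\A\bar u-\PP f,\\
\kappa=\|U\|_{C^1},\qquad m_1=\|w_1\|_4,\qquad m=m_1+\|\nabla w_2\|.
\end{gather*}
For every $t\le t_1$,
\[
\tfrac12\|z(t)\|^2+\tfrac12\int_0^ta(z,z)\le\tfrac12\|z(0)\|^2+\int_0^t\big(\langle h,z\rangle+C\mathcal R\big),
\]
where $\mathcal R=(\kappa+m^8)\|z\|^2+(\kappa+\kappa^{r-1})m\|z\|+\kappa^2m_1^2+m^4+m^6$.
\end{lemma}

\begin{proof}
The field $\bar u$ is an admissible test function. Combining the weak formulation with \eqref{en} shows that $\frac12\|z(t)\|^2-\frac12\|z(0)\|^2+\int_0^ta(z,z)$ is at most the integral of
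\[
\langle h,z\rangle-b(z,\bar u,z)-\big[b(\bar u,\bar u,z)-b(U,U,z)\big]-\big(\beta(F(u)-F(U)),z\big).
\]
Monotonicity of $F$ allows us to replace $F(u)$ by $F(\bar u)$. We integrate by parts in the terms where $w_1$ is differentiated, and use $\|z\|_4\le C\|z\|^{1/4}\|\nabla z\|^{3/4}$ and $r\le3$. This gives
\begin{align*}
|b(z,\bar u,z)|&\le C\kappa\|z\|^2+Cm\|z\|^{1/4}\|\nabla z\|^{7/4},\\
|b(\bar u,\bar u,z)-b(U,U,z)|&\le C\kappa m\|z\|+C(\kappa m_1+m^2)\|\nabla z\|,\\
|(\beta(F(\bar u)-F(U)),z)|&\le C\kappa^{r-1}m\|z\|+Cm^r\|\nabla z\|.
\end{align*}
Young's inequality completes the proof.
\end{proof}

We use Gronwall's inequality in the following form. If $Z(t)^2\le c_0^2+2\int_0^t(b_1Z+b_2Z^2)$, with all quantities non-negative, then
\begin{equation}\label{gr}
Z(t)\le\Big(c_0+\int_0^tb_1\Big)\exp\int_0^tb_2.
\end{equation}

\subsection{Contraction of the velocity}

\begin{proof}[Proof of Theorem \ref{step}]
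In Steps 1--3 we assume $\delta<K^{-p_1}$, with $p_1$ sufficiently large.

\smallskip\noindent\textbf{Step 1.} \emph{The nonlinear error.}
Take $n=1$ and $t_1=\tau$. Let $A=\sigma^2$ if $r=2$ and $A=\sigma^{1/32}$ if $r>2$, with $\sigma$ determined by \eqref{par}. In both cases,
\begin{equation}\label{small}
\sigma^5\le\delta<K^{-p_1},\qquad A^2\sigma\le\delta\sigma^{-1/32}.
\end{equation}
Thus any fixed expression $K^C\sigma^c$ is small for large $p_1$. In particular $L\le\tau/2$. By \eqref{size},
\[
\|\vartheta\|_{L^q(0,\tau;L^2)}\lesssim A\sigma^{-1+1/q}\le\sigma^{1/64}\le\delta^\gamma.
\]

Apply Lemma \ref{rel} with $\bar u=y_1$, $w_1=w$ and $w_2=0$. Then $z(0)=u_0$, $h=-\PP f$ and $\int\|f\|\lesssim\delta$. We have $\kappa\lesssim A\one_{(0,L)}$, while \eqref{w1} and \eqref{w2} give $\int m^k\lesssim(A\sigma^{1/8})^k\sigma$ for $1\le k\le8$. Hence \eqref{gr} yields
\[
\sup_{[0,\tau]}\|z\|^2+\int_0^\tau\|\nabla z\|^2\lesssim\delta^2+A^4\sigma^{5/4}\lesssim A^2\sigma^{5/4}.
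\]
Since $u-U=w+z$, it follows that $\int_0^\tau\|u-U\|_4^2\lesssim A^2\sigma^{5/4}$, and that $\|u\|\le1$ on $[L,\tau]$. Using $\V\subset L^6$ and $|v|^r\le|v|^2+|v|^3$, we have
\[
\|\mathcal N\|_{\V'}\le C\big((\kappa+\kappa^{r-1})\|u-U\|_4+\|u-U\|_4^2+\|w\|_4^3+\|z\|\|\nabla z\|^2\big).
\]
The Cauchy-Schwarz inequality and \eqref{small} now give
\begin{equation}\label{N}
\int_0^\tau\|\mathcal N\|_{\V'}\dd t\lesssim A^2\sigma^{9/8}\le\delta\sigma^{3/32}.
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{Low modes.}
Let $\lambda=\sigma^{-1/16}$, so that $\lambda L\le1$. For $t\in[L,\tau]$, equation \eqref{eq} gives
\[
\Pi_\lambda u(t)=e^{-t\A}\Big(\Pi_\lambda u_0-\int_0^Le^{s\A}\Pi_\lambda\PP f\dd s\Big)+\int_0^te^{-(t-s)\A}\Pi_\lambda\mathcal N\dd s+\Pi_\lambda w(t).
\]
Here $\|(e^{s\A}-I)\Pi_\lambda\|\le2\lambda L$ for $s\le L$, and $\|\Pi_\lambda\mathcal N\|\le C\lambda^{1/2}\|\mathcal N\|_{\V'}$. By \eqref{kick}, \eqref{w2} and \eqref{N},
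\[
\|\Pi_\lambda u(t)\|\le(1-3\e)\delta+K^C\big(\lambda\sigma\delta+\lambda^{1/2}\sigma^{3/32}\delta+A(\lambda\sigma)^4\big).
\]
Each term in the last bracket is at most $\sigma^{1/16}\delta$. For the third one, note that $A(\lambda\sigma)^4/\delta\le A^{1-r}\sigma^{11/4}\le\sigma^{3/4}$. For large $p_1$ we conclude that
\[
\|\Pi_\lambda u(t)\|\le\delta':=(1-\tfrac52\e)\delta,\qquad L\le t\le\tau.
\]

\smallskip\noindent\textbf{Step 3.} \emph{High modes.}
Put $E(t)=\|u(t)\|^2-(\delta')^2$. On $(L,\tau)$ the control vanishes and $a(u,u)\ge\lambda E$. By \eqref{en}, $E(t)\le E(s)$ for almost every $s>L$ and all $t\ge s$. Using this inside the integral in \eqref{en}, we get
\[
(1+2\lambda(t-s))E(t)\le E(s)
\]
for the same $s,t$. Iteration on $(\tau/2,\tau)$ gives $E(\tau)\le Ce^{-c\lambda\tau}$. Since $\lambda\tau\ge\sigma^{-1/32}$ and $\delta\ge\sigma^5$, this is at most $(\e\delta/2)^2$ for large $p_1$. Hence $\|u(\tau)\|\le(1-2\e)\delta$. We now fix $p_1$.

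\smallskip\noindent\textbf{Step 4.} \emph{The range $K^{-p_1}\le\delta\le K$.}
Let $A=K^{p_2}$ with $p_2$ large. Choose $n=\lceil\delta A^{16-r}/\Lambda\rceil$ and define $\sigma$ by \eqref{par}. Then $\frac12A^{-16}\le\sigma\le A^{-16}$ and $L\lesssim A^{-r}$. We may therefore take $t_1=L\le\tau$.

Let $y_2'+\A y_2=\PP(\bar f-f)$ with $y_2(0)=0$. The source has norm $\lesssim A^r$, and its primitive has norm $\lesssim A^r\sigma$. In Duhamel's formula, estimate the part with $t-s<\sigma$ directly and integrate the rest by parts. This gives
\[
\|\A^{1/2}y_2(t)\|\lesssim A^r\int_0^\sigma s^{-1/2}\dd s+A^r\sigma\Big(\sigma^{-1/2}+\int_\sigma^\infty s^{-3/2}\dd s\Big)\lesssim A^r\sigma^{1/2}.
\]
Apply Lemma \ref{rel} with $w_1=w+y_2$ and $w_2=(1-t/L)u_0$. Then $z(0)=0$ and
\[
h=L^{-1}\PP(u_0-L\bar f)-(1-t/L)\A u_0,\qquad m_1\lesssim A^{-1},\qquad m\lesssim1,\qquad\kappa\lesssim A.
\]
The second term of $h$ contributes at most $\frac12a(z,z)+\frac12a(u_0,u_0)$. Since $r\ge2$,
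\begin{gather*}
\int_0^L\big(\kappa+m^8+(\kappa+\kappa^{r-1})m\big)\lesssim A^{-1},\\
\int_0^L\big(\kappa^2m_1^2+m^4+m^6+a(u_0,u_0)\big)\lesssim A^{-2}.
\end{gather*}
As $u(L)=z(L)+w_1(L)$, estimates \eqref{kick} and \eqref{gr} give
\[
\|u(L)\|\le\big((1-3\e)\delta+K^CA^{-1}\big)\exp(K^CA^{-1}).
\]
This is at most $(1-2\e)\delta$ for large $p_2$. Once $p_2$ is fixed, \eqref{size} bounds the control in $L^\infty(0,L;L^2)$ by a fixed power of $K$. Since $\delta\ge K^{-p_1}$, the asserted cost follows.
\end{proof}

\subsection{Global null controllability}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $u_0\ne0$. Use no control up to $t_0=T/2$. By \eqref{down},
\[
\|u(t_0)\|\le\delta_0:=\min\{\|u_0\|,C/T\}.
\]
Put $\delta_j=(1-2\e)^j\delta_0$ and $\tau_j=cTj^{-5/4}$, with $c$ so small that $\sum_{j\ge1}2\tau_j\le T/2$. Let $N_j=2(\Lambda/\tau_j)^{1/2}$.

Suppose $u$ is constructed up to $t_{j-1}$, with $\|u(t_{j-1})\|\le\delta_{j-1}$. Restart without control. By \eqref{en}, within time $\tau_j$ we reach a state with $\|u\|\le\delta_{j-1}$ and $\|\nabla u\|\le N_j\delta_{j-1}$. From this state apply Theorem \ref{step}, with $\tau=\tau_j$ and
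\[
K_j=\max\{K(N_j),N_j,1/\tau_j,\delta_0\}.
\]
We obtain $t_j\le t_{j-1}+2\tau_j$ such that
\[
\|u(t_j)\|\le\delta_j,\qquad\|\vartheta\|_{L^q(t_{j-1},t_j;L^2)}\le CK_j^Ce^{-cj}\delta_0^\gamma.
\]
If $r<3$, then $K_j\le(2j/T)^C$, and these costs sum to at most $CT^{-C}\delta_0^\gamma$. If $r=3$, then $K_j\le\exp(CT^{-2/3}j^{5/6})$. By Young's inequality, the sum is then at most $\exp(CT^{-4})\delta_0^\gamma$. Since $\delta_0\le(C/T)\min\{1,\|u_0\|\}$, these are the required bounds.

The times $t_j$ increase to some $T_*\le T$, and \eqref{en} gives
\[
\sup_{[t_{j-1},t_j]}\|u\|\le\delta_{j-1}+\|\vartheta\|_{L^1(t_{j-1},t_j;L^2)}\longrightarrow0.
\]
Thus $u(t)\to0$ in $\HH$ as $t\uparrow T_*$. The energy inequality and the weak formulation pass to this limit. Extending $u$ and $\vartheta$ by zero gives a weak solution on $[0,T]$ with $u(T)=0$.
\end{proof}

\begin{remark}
Hypotheses {\rm(ii)} and {\rm(iii)} enter only through Theorem \ref{app}. A bound $K(N)\le\exp(CN^\nu)$ with $\nu<2$ in another geometry would give null controllability there as well. It suffices to take $\tau_j=cTj^{-\nu'}$ with $1<\nu'<2/\nu$.
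\end{remark}

\end{document}
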